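# Estimating the mark density of an exponential shot-noise process: a corrected rate and an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimator of Ilhe, Moulines, Roueff and Souloumiac for the mark density of a regularly sampled exponential shot-noise. Their main theorem bounds its uniform-norm risk over a Sobolev class of order $s$, with rate exponent $(2s-1)/(4s+2+4\lambda/\alpha)$. We show that this statement fails at every density of the class. We prove a corrected statement for the same estimator, class and loss. Its exponent is $(2s-1)/(4s+4+4\lambda/\alpha)$, and it is sharp for this estimator up to logarithmic factors. The proof needs no mixing or entropy bounds. It rests on one explicit conditional expectation and on Bernstein's inequality for independent variables.

## 1 Introduction

In gamma spectroscopy, each photon reaching the detector triggers a pulse whose height measures the deposited energy. At high counting rates the pulses pile up, and the energy distribution has to be recovered from samples of their sum. The current is modelled by the stationary shot-noise process

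$$X_t=\sum_{k:\,T_k\le t}Y_k\,e^{-\alpha(t-T_k)},\qquad t\in\mathbb R,\tag{1}$$

under the following assumptions.

**(SN-1)** The times $T_k$ form a Poisson process on $\mathbb R$ with intensity $\lambda>0$. The marks $Y_k$ are independent of the times and are i.i.d. copies of a real variable $Y$ with density $\theta$.

**(SN-2)** The impulse response is exponential, as in (1), with rate $\alpha>0$.

The goal is to estimate $\theta$ from $X_1,\dots,X_n$ when the ratio $\gamma=\lambda/\alpha$ is known.

The problem is related to the estimation of a Lévy measure from i.i.d. increments, studied by Neumann and Reiß [10]. For dependent samples, Jongbloed, van der Meulen and van der Vaart [8] estimate the canonical function of an Ornstein–Uhlenbeck process. For positive marks, this function is $x\mapsto\gamma\,\mathbb P(Y>x)$. Belomestny, Panov and Woerner [1] treat Lévy-driven moving averages.

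The estimator considered here is due to Ilhe, Moulines, Roueff and Souloumiac [7]. Their analysis establishes drift and Doeblin conditions uniformly in $\theta$, deduces geometric $\beta$-mixing, and applies the bracketing inequality of [3]. The closest later work is that of Kurisu [9], who also uses $\beta$-mixing. For positive marks, $\gamma>2$ and a sampling step tending to infinity, he shows that a Fourier estimator of the canonical function with bandwidth $h$ fluctuates at about the scale $h^{-\gamma-1/2}n^{-1/2}$. Differentiating suggests the scale $h^{-\gamma-3/2}n^{-1/2}$ for $\theta$, whereas [7] uses $h^{-\gamma-1}n^{-1/2}$.

We show that $h^{-\gamma-3/2}n^{-1/2}$ is the right scale. Consequently, **Theorem 2.1 of [7] is false as stated, and cannot be proved at its announced strength.** We disprove it and give a short proof of the corrected theorem.

The simplification comes from taking expectations inside the Fourier integral, so that the empirical characteristic function is only needed at one frequency at a time. We linearize through the derivative of the ratio of the empirical to the true characteristic function, as Nickl and Reiß [11] do for independent data. The covariances of that derivative then decay geometrically by an exact identity. This identity is the Fourier form of the one behind the autoregressive martingales of Novikov and Kordzakhia [12, Section 2]. For tail bounds we use the coupling of Hörmann and Kokoszka [6] and Hoeffding's splitting into residue classes [5].

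Section 2 recalls the estimator and states the results. Section 3 states the bounds at a fixed frequency, and Section 4 contains the proofs. Three computations are placed in Appendix A.

## 2 Main result

### 2.1 Inversion formula

Let $\varphi$ and $\varphi_Y$ be the characteristic functions of $X_0$ and $Y$, and suppose that $\mathbb E|Y|<\infty$. Campbell's formula reads $\varphi(u)=\exp\big(\lambda\int_0^\infty(\varphi_Y(ue^{-\alpha t})-1)\,dt\big)$. A change of variable gives

$$\varphi(u)=\exp\Big(\gamma\int_0^u\frac{\varphi_Y(v)-1}{v}\,dv\Big),\qquad \psi(u):=\frac{\varphi'(u)}{\varphi(u)}=\gamma\,\frac{\varphi_Y(u)-1}{u}.\tag{2}$$

When $\varphi_Y$ is integrable, we obtain the formula of [7]:

$$\theta(x)=\frac1{2\pi}\int_{\mathbb R}e^{-ixu}\Big(1+\frac{u\psi(u)}\gamma\Big)du.\tag{3}$$

### 2.2 Nonparametric estimation

Take a bandwidth $h_n$ and a threshold $\kappa_n$, and write $U=1/h_n$. Set

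$$\hat\varphi(u)=\frac1n\sum_{j=1}^ne^{iuX_j},\qquad \hat\psi=\frac{\hat\varphi'}{\hat\varphi}\,\mathbf 1_{\{|\hat\varphi|>\kappa_n\}}.$$

The estimator of [7] is

$$\hat\theta_n(x)=\max\Big(0,\ \frac1{2\pi}\int_{-U}^Ue^{-ixu}\Big(1+\frac{u\hat\psi(u)}\gamma\Big)du\Big).\tag{4}$$

For $K,L,m>0$ and $s>1/2$, let $\Theta=\Theta(K,L,s,m)$ be the class of densities such that

$$\mathbb E|Y|^{4+m}\le K,\qquad\int_{\mathbb R}(1+u^2)^s|\varphi_Y(u)|^2\,du\le L^2.$$

Put $C_0=\exp(-\gamma(K^{1/(4+m)}+L))$ and fix $0<C<C_0$. Theorem 2.1 of [7] asserts that the choice

$$U=n^{1/(2s+1+2\gamma)},\qquad\kappa_n=C(1+U)^{-2\gamma}\tag{5}$$

yields, for some constant $M$ and all $n\ge3$,

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta_n-\theta\|_\infty\le M\,n^{-(2s-1)/(4s+2+4\gamma)}\sqrt{\log n}.\tag{6}$$

We allow any tuning such that

$$1\le U\le n^{1/(2+2\gamma)},\qquad C(1+U)^{-2\gamma}\le\kappa_n\le C(1+U)^{-\gamma}.\tag{7}$$

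This includes (5). Throughout, we write

$$v_n=U^{\gamma+3/2}\,n^{-1/2}.$$

**Theorem 2.1.** *Assume (SN-1), (SN-2) and (7). There is a constant $M$, depending only on $C,K,L,m,s,\lambda,\alpha$, such that for all $n\ge3$,*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta_n-\theta\|_\infty\le M\Big(U^{1/2-s}+v_n\min(U^{1/2},\log n)\Big).\tag{8}$$

*In particular, $U=(n/\log^2n)^{1/(2s+2+2\gamma)}$ gives*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta_n-\theta\|_\infty\le2M\Big(\frac{\log^2n}{n}\Big)^{a},\qquad a=\frac{2s-1}{4s+4+4\gamma}.\tag{9}$$

*Proof.* See Section 4.4.

The next two results show that the correction is necessary. They are not used in the proof of Theorem 2.1.

**Theorem 2.2.** *Assume (SN-1), (SN-2) and (7), with $U\to\infty$. For each $\theta\in\Theta$ there is $c>0$ such that, for all large $n$,*

$$\mathbb E_\theta\|\hat\theta_n-\theta\|_\infty\ge\frac{c\,v_n}{\log n}-\int_{|u|>U}|\varphi_Y(u)|\,du.$$

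*In particular, under (5), the bound (6) is false whenever $\Theta$ is nonempty.*

*Proof.* See Section 4.5.

**Corollary 2.1.** *In the setting of Theorem 2.2, suppose that the standard Gaussian density satisfies both constraints of $\Theta$ strictly. Then, for some $c>0$ and all large $n$,*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta_n-\theta\|_\infty\ge c\,n^{-a}(\log n)^{-\gamma-5/2}.$$

*Thus no such tuning improves the exponent in (9).*

*Proof.* See Section 4.6.

**Remark 2.1.** The error in [7] is in its Section 5.4, where the stochastic error is bounded through $\int_{-U}^U|\hat\psi-\psi|\,du$. The factor $u$ of (3) and (4) has been dropped.

The unweighted integral does obey the announced bound, even without the logarithm. By Theorem 3.1 and Corollary 3.1 below, its mean is $O(U^{\gamma+1}n^{-1/2})$, which under (5) is $O(n^{-(2s-1)/(4s+2+4\gamma)})$.

With the factor restored and the larger threshold in (7), the argument of [7] gives a stochastic term $v_nU^{1/2}\sqrt{\log n}$. The first branch of the minimum in (8) already improves on this.

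**Remark 2.2.** In [7], $M$ is said to depend on $\lambda$ and $\alpha$ only through $\gamma$. This is also impossible. Fix $n,\theta,\gamma$ and let $\alpha\to0$. The law of $X_1$ does not change, and with probability tending to one, $X_j=e^{-\alpha(j-1)}X_1$ for all $j\le n$. So $\hat\psi-iX_1\to0$ uniformly on $[-U,U]$ in probability, and $\hat\theta_n(0)\to U/\pi$ in probability. This limit is unbounded as $U\to\infty$.

## 3 Error bounds for the empirical characteristic function and its derivative

From now on, $\theta\in\Theta$, $n\ge3$, and (7) holds. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, as well as $A$ and $A'$, depend only on the parameters listed in Theorem 2.1. Define $Z=\hat\varphi/\varphi$, so that

$$Z'(u)=\frac1n\sum_{j=1}^ng_u(X_j),\qquad g_u(y)=\frac{\partial}{\partial u}\frac{e^{iuy}}{\varphi(u)}=\frac{(iy-\psi(u))\,e^{iuy}}{\varphi(u)}.\tag{10}$$

**Theorem 3.1.** *For $|u|\le U$, we have $\mathbb E|Z'(u)|^2\lesssim U^{2\gamma}/n$.*

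*Proof.* See Section 4.2.

**Theorem 3.2.** *Let $f:\mathbb R\to\mathbb R$ be continuously differentiable, and let $b,\sigma>0$. Suppose that $|f|\le b$, $\mathbb Ef(X_0)^2\le\sigma^2$ and $|f'(y)|\le n\sigma(1+|y|)$. Then*

$$\mathbb P\Big(\Big|\frac1n\sum_{j=1}^nf(X_j)-\mathbb Ef(X_0)\Big|>A\Big(\frac{\sigma\log n}{\sqrt n}+\frac{b\log^2n}{n}\Big)\Big)\lesssim n^{-9}.$$

*Proof.* See Section 4.3.

Together these bounds show that $Z'$ is the leading term of $\hat\psi-\psi$.

**Corollary 3.1.** *Let $r=\hat\psi-\psi-Z'$. For $|u|\le U$, we have $\mathbb E|r(u)|\lesssim U^{2\gamma}(\log n)/n$.*

*Proof.* See Section 4.3.

## 4 Proofs

### 4.1 Preliminary results on the exponential shot noise

We have $|\varphi_Y'|\le\mathbb E|Y|\le K^{1/(4+m)}$. Hence (2) and Lemma A.1 give, for $|u|\le U$,

$$|\psi(u)|+|u\psi(u)|\lesssim1,\qquad|\varphi(u)|\ge C_0U^{-\gamma},\qquad|g_u(y)|\lesssim(1+|y|)U^\gamma.\tag{11}$$

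By (2), the $j$-th cumulant of $X_0$ is $\gamma\,\mathbb EY^j/j$ for $j\le4$. In particular, $\mathbb EX_0^4\lesssim1$ and $\mathbb EX_0^2>0$.

Put $\rho=e^{-\alpha}$. Splitting the sum (1) at time $j-k$ gives

$$X_j=\rho^kX_{j-k}+W_{j,k},\tag{12}$$

where $W_{j,k}$ depends only on the points with times in $(j-k,j]$. It is therefore independent of $X_{j-k}$.

### 4.2 Proof of Theorem 3.1

By (12) and stationarity, $W_{k,k}$ has characteristic function $\varphi(u)/\varphi(\rho^ku)$. So, for every $y$,

$$\mathbb E\,\frac{e^{iu(\rho^ky+W_{k,k})}}{\varphi(u)}=\frac{e^{i\rho^kuy}}{\varphi(\rho^ku)}.$$

Since $W_{k,k}$ is integrable, we may differentiate in $u$. This gives the key identity

$$\mathbb E[g_u(X_k)\mid X_0]=\rho^k\,g_{\rho^ku}(X_0).\tag{13}$$

Differentiating $\mathbb Ee^{iuX_0}/\varphi(u)=1$ shows that $g_u(X_0)$ is centred. By (13) and (11),

$$\big|\mathbb E\,g_u(X_k)\overline{g_u(X_0)}\big|\lesssim\rho^kU^{2\gamma},\qquad k\ge0.$$

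Summing these covariances proves the theorem. ∎

### 4.3 Proofs of Theorem 3.2 and Corollary 3.1

We use Bernstein's inequality [2, Theorem 2.10]. If the $V_j$ are independent and centred, with $|V_j|\le b'$ and $\sum\mathbb EV_j^2\le w$, then

$$\mathbb P\Big(\Big|\sum V_j\Big|>\sqrt{2wt}+b't/3\Big)\le2e^{-t},\qquad t>0.$$

*Proof of Theorem 3.2.* Let $t=11\log n$ and $\ell=\lceil t/\alpha\rceil$, so that $\rho^\ell\le n^{-11}$. Take i.i.d. copies $X'_j$ of $X_0$, independent of the process, and set

$$\xi_j=\rho^\ell X_j'+W_{j,\ell}.$$

By (12), each $\xi_j$ has the law of $X_0$. The $\xi_j$ whose indices lie in one residue class modulo $\ell$ are independent.

Apply Bernstein's inequality to each of the at most $\min(\ell,n)$ classes in $\{1,\dots,n\}$. Outside an event of probability at most $2n^{-10}$,

$$\Big|\sum_{j=1}^n\big(f(\xi_j)-\mathbb Ef(X_0)\big)\Big|\le\ell\big(\sigma\sqrt{2\lceil n/\ell\rceil t}+bt\big)\lesssim\sigma\sqrt n\log n+b\log^2n.$$

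Moreover, $X_j-\xi_j=\rho^\ell(X_{j-\ell}-X_j')$, so

$$\mathbb E|f(X_j)-f(\xi_j)|\le n\sigma\,\mathbb E\big[(1+|X_j|+|\xi_j|)\,|X_j-\xi_j|\big]\lesssim\sigma n^{-10}.$$

By Markov's inequality, $\sum_j|f(X_j)-f(\xi_j)|\le\sigma$ outside an event of probability $O(n^{-9})$. ∎

*Proof of Corollary 3.1.* Fix $u$ and omit it from the notation. If $|\hat\varphi|>\kappa_n$, then $|Z|>\kappa_n$ and $\hat\psi-\psi=Z'/Z$. Otherwise $\hat\psi=0$. In both cases,

$$|r|\le|\psi|+(1+\kappa_n^{-1})|Z'|.$$

Since $\kappa_n^{-1}\lesssim n$, Theorem 3.1 gives the crude bound $(\mathbb E|r|^2)^{1/2}\lesssim n$. This settles any bounded range of $n$, so we may assume that $n$ is large.

Apply Theorem 3.2 to $\cos(uy)$ and $\sin(uy)$, with $b=\sigma=1$. Outside an event of probability $O(n^{-9})$,

$$|Z-1|\lesssim\eta:=U^\gamma n^{-1/2}\log n\le n^{-1/(2+2\gamma)}\log n.$$

For large $n$ this forces $|Z|>C/C_0$, and hence $|\hat\varphi|>\kappa_n$ by (7) and (11). In that case $|r|=|Z'|\,|1-Z|/|Z|\lesssim\eta|Z'|$. Using Cauchy–Schwarz on the exceptional event, we obtain

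$$\mathbb E|r|\lesssim\eta\,U^\gamma n^{-1/2}+n\cdot n^{-9/2}\lesssim U^{2\gamma}(\log n)/n.\qquad∎$$

### 4.4 Proof of Theorem 2.1

By (3) and (4),

$$\hat\theta_n=\max(0,\ \theta-B+S+R),\tag{14}$$

where

$$B(x)=\frac1{2\pi}\int_{|u|>U}e^{-ixu}\varphi_Y(u)\,du,$$

$$S(x)=\frac1{2\pi\gamma}\int_{-U}^Ue^{-ixu}\,uZ'(u)\,du,\qquad R(x)=\frac1{2\pi\gamma}\int_{-U}^Ue^{-ixu}\,u\,r(u)\,du.$$

These functions are real, because replacing $u$ by $-u$ conjugates each integrand. As $\theta\ge0$,

$$\|\hat\theta_n-\theta\|_\infty\le\|B\|_\infty+\|S\|_\infty+\|R\|_\infty.$$

We bound $B$ by Cauchy–Schwarz, as in [7], and $R$ by Corollary 3.1 and (7):

$$\|B\|_\infty\le\int_{|u|>U}|\varphi_Y|\lesssim U^{1/2-s},\qquad\mathbb E\|R\|_\infty\lesssim\frac{U^{2\gamma+2}\log n}{n}\le v_n\,\frac{\log n}{n^{1/(4+4\gamma)}}.\tag{15}$$

In particular, $\mathbb E\|R\|_\infty\lesssim v_n$. By Theorem 3.1,

$$\mathbb E\|S\|_\infty\lesssim\int_{-U}^U|u|\,\mathbb E|Z'(u)|\,du\lesssim U^{\gamma+2}n^{-1/2}=v_nU^{1/2}.$$

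This proves (8) with the first branch of the minimum.

For the second branch, we must show that $\mathbb E\|S\|_\infty\lesssim v_n\log n$. For $k\ge0$, define

$$G_{x,k}(y)=\frac{\rho^k}{2\pi\gamma}\int_{-U}^Ue^{-ixu}\,u\,g_{\rho^ku}(y)\,du,\qquad G_x=G_{x,0}.\tag{16}$$

Then $S(x)=n^{-1}\sum_jG_x(X_j)$ is an average of centred real variables. Put $T=\sqrt{n/U}/\log n$. Then $U^{\gamma+1}/T=v_n\log n$, and $1\le U\lesssim T^2\le n$ by (7).

*The range $|x|>T$.* If $|y|\le T/2$, then $|y-x|^{-1}\le2/T$. If $|y|>T/2$, then $U\lesssim T^2\le8|y|^3/T$. In both cases, Lemma A.2(i) gives

$$|G_x(y)|\lesssim(1+|y|)^4\,U^{\gamma+1}/T.$$

Since $\mathbb EX_0^4\lesssim1$, it follows that $\mathbb E\sup_{|x|>T}|S(x)|\lesssim v_n\log n$.

*The range $|x|\le T$.* Lemma A.2(i) and the inequality $|y|\le T+|y-x|$ give

$$|G_x|\lesssim TU^{\gamma+2}=nv_n/\log n.$$

Lemmas A.2(ii) and A.3 give

$$\mathbb EG_x(X_0)^2\lesssim\int q(y)H(y-x)^2\,dy+U^{2\gamma+2}\lesssim U^{2\gamma+3}=nv_n^2.$$

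By Lemma A.2(iii) and $U^{3/2}\le n$, Theorem 3.2 applies to $G_x$ with $b\asymp nv_n/\log n$ and $\sigma\asymp\sqrt n\,v_n$. It shows that $|S(x)|>A'v_n\log n$ with probability $O(n^{-9})$. Since $|S(x)|\le b$ always,

$$\mathbb E\big[S(x)^2\,\mathbf 1_{\{|S(x)|>A'v_n\log n\}}\big]\lesssim n^{-7}v_n^2,\qquad|x|\le T.\tag{17}$$

The grid $\mathcal G=n^{-1}\mathbb Z\cap[-T,T]$ has $O(n^{3/2})$ points. Summing (17) over it gives $\mathbb E\max_{\mathcal G}|S|\lesssim v_n\log n$.

Every point of $[-T,T]$ is within $1/n$ of $\mathcal G$, and Theorem 3.1 gives

$$\frac1n\,\mathbb E\|S'\|_\infty\lesssim\frac1n\int_{-U}^Uu^2\,\mathbb E|Z'(u)|\,du\lesssim\frac{U^{3/2}v_n}{n}\le v_n.$$

This completes the proof of (8). The bandwidth chosen for (9) satisfies (7) and $v_n\log n=U^{1/2-s}$, so (9) follows. ∎

### 4.5 Proof of Theorem 2.2

By Lemma A.3, we can fix $x\ne0$ and $\delta>0$ such that $q\ge q(x)/2>0$ on $[x-\delta,x+\delta]$. In this proof, constants may also depend on $\theta$, $x$ and $\delta$. The letter $c$ denotes a positive constant that may change from line to line. Let $c_k=\mathbb E[G_x(X_0)G_x(X_k)]$.

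*The variance.* By Lemma A.2(ii),

$$\int q(y)H(y-x)^2\,dy\ge\frac{q(x)}2\Big(\|H\|_2^2-\int_{|t|>\delta}H^2\Big)\ge cU^{2\gamma+3}-O(U^{2\gamma+2}).$$

Since $G_x(y)=yH(y-x)+O(U^{\gamma+1})$, we get $c_0\ge cU^{2\gamma+3}$ for large $n$.

*The covariances.* By (13), $\mathbb E[G_x(X_k)\mid X_0]=G_{x,k}(X_0)$. Lemma A.2(i) therefore gives

$$|c_k|\lesssim\rho^kU^{2\gamma+3}\,\mathbb E\big[(1+|X_0|)^2D_k(X_0)\big],$$

where

$$D_k(y)=U^{-1}\min(U,|y-x|^{-1})\,\min(U,|\rho^ky-x|^{-1}).$$

For $k\ge1$ we have $(1-\rho)|x|\le|y-x|+|\rho^ky-x|$, so $D_k\le2/((1-\rho)|x|)$. Also, $D_k(y)\to0$ as $U\to\infty$, unless $y\in\{x,\rho^{-k}x\}$. As $X_0$ has no atom, dominated convergence yields $\sum_{k\ge1}|c_k|=o(U^{2\gamma+3})$. Hence, for large $n$,

$$\mathbb ES(x)^2\ge\frac1n\Big(c_0-2\sum_{k\ge1}|c_k|\Big)\ge c\,v_n^2.$$

*Conclusion.* Since $T\to\infty$, (17) eventually applies at $x$, and it gives

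$$\mathbb ES(x)^2\le A'v_n(\log n)\,\mathbb E|S(x)|+O(n^{-7}v_n^2).$$

Thus $\mathbb E|S(x)|\ge cv_n/\log n$. By (14), $\hat\theta_n-\theta\ge S+R-B$, so

$$\|\hat\theta_n-\theta\|_\infty\ge\max(S(x),0)-\|R\|_\infty-\|B\|_\infty.$$

The first term has mean $\frac12\mathbb E|S(x)|$, because $S(x)$ is centred. By (15), the second has mean $o(v_n/\log n)$. This proves the lower bound.

Under (5), we have $v_n=U^{1-s}$, while $\int_{|u|>U}|\varphi_Y|\lesssim U^{1/2-s}$. The risk is therefore at least $cU^{1-s}/\log n$ for large $n$. The right-hand side of (6) equals $MU^{1/2-s}\sqrt{\log n}$. The ratio of the former to the latter is a multiple of $U^{1/2}(\log n)^{-3/2}$, which tends to infinity. ∎

### 4.6 Proof of Corollary 2.1

Let $\theta_0$ be the standard Gaussian density. Put $U_*=n^{1/(2s+2+2\gamma)}$, so that $U_*^{1/2-s}=U_*^{\gamma+3/2}n^{-1/2}=n^{-a}$.

For those $n$ with $U\ge U_*/\log n$, apply Theorem 2.2 at $\theta_0$. We have $v_n/\log n\ge n^{-a}(\log n)^{-\gamma-5/2}$, and the Gaussian tail integral is smaller than any power of $1/n$.

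For the other $n$, we have $v_n\log n=o(n^{-a})$ and $U^{1/2-s}\ge n^{-a}$. Take

$$\theta(y)=(1-\varepsilon)\theta_0(y)+\varepsilon\,U\theta_0(Uy),\qquad\varepsilon=\varepsilon_0U^{-s-1/2}.$$

Its absolute moments are at most those of $\theta_0$, and its Sobolev norm is at most $1+\varepsilon_0$ times that of $\theta_0$. So $\theta\in\Theta$ for a small fixed $\varepsilon_0>0$.

Its characteristic function is at least $\varepsilon e^{-u^2/(2U^2)}$, so $\theta(0)\ge B(0)\ge cU^{1/2-s}$. Then (14) gives

$$\theta(0)-\hat\theta_n(0)\ge B(0)-|S(0)|-|R(0)|.$$

By Section 4.4, the right-hand side has mean at least $cn^{-a}-o(n^{-a})$. ∎

## Appendix A. Useful lemmas

The lower bound in the first lemma, and the way it is proved, come from [7, Lemma A.5].

**Lemma A.1.** *For all $u$, we have $C_0\le\max(1,|u|)^\gamma\,|\varphi(u)|\le C_0^{-1}$.*

*Proof.* By (2) and Cauchy–Schwarz,

$$\big|\log|\varphi(u)|+\gamma\log\max(1,|u|)\big|\le\gamma\int_0^1\frac{|\varphi_Y(v)-1|}{v}\,dv+\gamma\int_1^\infty\frac{|\varphi_Y(v)|}{v}\,dv\le\gamma\big(K^{1/(4+m)}+L\big).\qquad∎$$

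The next lemma describes the kernels (16). A similar kernel form of the linear term appears in [9].

**Lemma A.2.** *The following hold for all real $x,y$ and all $k\ge0$.*

*(i) $|G_{x,k}(y)|\lesssim\rho^k(1+|y|)\,U^{\gamma+1}\min(U,|\rho^ky-x|^{-1})$.*

*(ii) $G_x(y)=yH(y-x)+O(U^{\gamma+1})$, where $H$ is real, $\|H\|_2^2\asymp U^{2\gamma+3}$ and $|H(t)|\lesssim U^{\gamma+1}/|t|$.*

*(iii) $|G_x'(y)|\lesssim(1+|y|)\,U^{\gamma+3}$.*

*Proof.* Write $u\,g_u(y)=e^{iuy}(y\,w_1(u)-w_2(u))$, with $w_1=iu/\varphi$ and $w_2=\gamma(\varphi_Y-1)/\varphi$. Both functions vanish at $0$. By (11), the functions

$$w_1'=\frac{i(1-u\psi)}\varphi,\qquad w_2'=\frac{\gamma\varphi_Y'-u\psi^2}\varphi,\qquad w_2$$

are $O(U^\gamma)$ on $[-U,U]$. So $u\mapsto w_j(\rho^ku)$ has supremum and total variation $O(\rho^kU^{\gamma+1})$ on that interval. Bounding directly, or integrating by parts once, gives

$$\Big|\int_{-U}^Ue^{iut}w_j(\rho^ku)\,du\Big|\lesssim\rho^kU^{\gamma+1}\min(U,|t|^{-1}).$$

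Taking $t=\rho^ky-x$ proves (i).

For (ii), set $H(t)=(2\pi\gamma)^{-1}\int_{-U}^Ue^{iut}w_1(u)\,du$, which is real because $w_1(-u)=\overline{w_1(u)}$. Its pointwise bound has just been proved, and $w_2$ contributes $O(U^{\gamma+1})$ to $G_x$. Plancherel's identity and Lemma A.1 give

$$\|H\|_2^2=\frac1{2\pi\gamma^2}\int_{-U}^U\frac{u^2}{|\varphi(u)|^2}\,du\asymp U^{2\gamma+3}.$$

Differentiating (16) in $y$ under the integral sign gives (iii). ∎

The last lemma uses the classical integral equation for the amplitude of a shot noise (compare Gilbert and Pollak [4]).

**Lemma A.3.** *The law $\mu$ of $X_0$ has no atom. Moreover, $y^2\mu(dy)=q(y)\,dy$, where $q$ is continuous, $0\le q\lesssim1$, and $q$ is not identically zero.*

*Proof.* Lemma A.1 shows that $\varphi$ vanishes at infinity, so $\mu$ has no atom.

Let $p(t)=\mathbb P(Y>t)$ for $t>0$, and $p(t)=-\mathbb P(Y\le t)$ for $t\le0$. Then $|p|\le1$, $|tp(t)|\le\mathbb E|Y|$, and

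$$\int e^{iut}p(t)\,dt=\mathbb E\int_0^Ye^{iut}\,dt=\frac{\varphi_Y(u)-1}{iu}.$$

By (2), the finite signed measures $y\,\mu(dy)$ and $\gamma\,\mathbb Ep(y-X_0)\,dy$ both have Fourier transform $-i\varphi'$. They are therefore equal, and we may take

$$q(y)=\gamma\,y\,\mathbb Ep(y-X_0).$$

Writing $y=X_0+(y-X_0)$ gives $|q|\le\gamma(\mathbb E|X_0|+\mathbb E|Y|)$. The function $q$ is continuous by dominated convergence, since $p$ is continuous away from $0$ and $\mu$ has no atom. Finally, $q$ is the density of a positive measure of mass $\mathbb EX_0^2>0$. ∎
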